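# Goal-Oriented Communications Beyond Stop-and-Wait: An Approximation Scheme and Hardness Results under Two-Way Delay with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signal-agnostic scheduling for remote inference over one first-come first-served link whose bounded transmission and feedback delays follow a known Markov chain. If the transmitter must wait for each acknowledgment, an index-based threshold policy is known to be optimal, whether or not the inference error is monotonic in age. We allow any number of packets in flight and show that the two cases then separate. For every non-decreasing error function given as a finite table, we compute a policy that attains a $1-\varepsilon$ fraction of the optimal inference gain. For the average age, we attain a factor $1+\varepsilon$. With delays written in unary and $\varepsilon$ fixed, the running time is quasi-polynomial. It is polynomial if each of the two delays varies within a fixed ratio, however long the feedback delay is. In contrast, for a non-monotonic error with a single dip, the optimal gain is NP-hard to approximate within any constant factor. Finally, deciding whether the minimum average age is at most a given number is EXP-complete.

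**Index Terms.** Goal-Oriented Communications, Markovian Delay, Two-way Delay, Remote Inference, Age of Information, Pipelining, Computational Complexity.

## I. Introduction

Remote inference increasingly runs over satellite and space links. Their delay statistics change with routing and congestion, and a round trip can last as long as many packet transmissions. A goal-oriented scheduler must therefore choose what to send, and when, while the fate of its recent packets is unknown.

The Age of Information (AoI) [1] connects this choice to the application. The inference error of a trained predictor is a function of the AoI of its input, and this function need not be monotonic [2]. Optimal waiting rules are known for Markovian delay [3] and for two-way delay [4], [5]. The closest work to ours is that of Ari, Shisher, Uysal, and Sun [6], extended in [7]. It combines Markovian two-way delay with a general error function and proves that an index-based threshold policy is optimal.

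The policies in [4]–[7] are *stop-and-wait*: each packet is sent only after the previous acknowledgment (ACK) has arrived. This restriction can cost an unbounded factor. With unit transmission time and feedback delay $d$, sending in every slot keeps the AoI at $1$. A policy with at most $W$ packets in flight has average AoI at least $(d+1)/(2W)$.

Several studies relax the restriction. Moltafet et al. [8] solve the case of two active requests with geometric service. Wang [9] gives lower bounds and near-optimal schedulers for a system with a queue in each direction. Preemptive one-packet buffers are treated in [10], and unreliable transmissions with delayed ACKs in [11]. With a lossless queue, the state includes the submission time of every unacknowledged packet, so the state space grows exponentially with the feedback delay. To our knowledge, neither a scheme that avoids this growth at arbitrary accuracy nor a hardness result was known.

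The same obstacle appears in lost-sales inventory control. There, approximation schemes for a fixed lead time [12] and asymptotically optimal policies for IID demand [13] are known. Earlier hardness results for AoI [14] and for queue control [15] use many links or job classes. Our system has one source and one queue, and the scheduler has no influence on the sequence of channel states.

The technical contributions of this paper are as follows. Throughout, the delay statistics are known, and the delays are bounded and written in unary.

- For non-decreasing error functions, we give an approximation scheme that competes with all causal signal-agnostic policies (Theorem 1). It runs in polynomial time when each delay varies within a fixed ratio, and in quasi-polynomial time otherwise.
- We show that monotonicity cannot be dropped. For the task of reproducing a delayed white signal, the optimal gain is NP-hard to approximate within any constant factor (Theorem 2).
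- We show that approximation is necessary. The exact average-AoI problem is EXP-complete, even with a constant feedback delay and transmission times within a factor of three. It has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$ (Theorem 3).

Our scheme borrows two ideas: a record of the past that coarsens with age, as in exponential histograms [16], and the stretching of time to absorb rounding errors, as in machine scheduling [17]. The new difficulty is that the rounded record must also determine when feedback is seen.

## II. System Model and Problem Formulation

We use the discrete-time selection-from-buffer model of [2], [6]. Packets are submitted at slots $0\le S_1\le S_2\le\cdots$. Packet $i$ carries the sample $X_{S_i-b_i}$, where $b_i\in\{0,\dots,B-1\}$.

The channel state $c_i$ follows a finite irreducible Markov chain that makes one transition per packet. It determines the distributions of the transmission time $T_i$ and the feedback delay $F_i$, which are bounded positive integers. Packets are served first-come first-served, and ACKs are returned in order. The delivery and ACK times are thus

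$$D_i=\max\{S_i,D_{i-1}\}+T_i,\qquad A_i=\max\{A_{i-1},D_i+F_i\}.$$

The $i$-th ACK reports $(c_i,T_i,F_i)$. By taking this triple as the state, we may assume that $T_i$ and $F_i$ are functions of $c_i$. An initial packet $0$, with known state and $b_0=0$, is acknowledged at time $0$. We set $A_j=0$ for $j\le0$. With $T[j,i]=T_j+\dots+T_i$,

$$D_i=\max_{1\le j\le i}\big(S_j+T[j,i]\big).\tag{1}$$

We write $G_i=S_i-S_{i-1}$ for the *gap* before packet $i$, and $Z_i=D_i-S_i$.

A policy is causal, possibly randomized, and does not observe the sample values. It obeys a window $W\in\{1,2,\dots,\infty\}$, meaning that $S_i\ge A_{i-W}$. The case $W=1$ is the system of [6], and $W=\infty$ imposes no restriction.

The AoI is $\Delta(t)=t-S_i+b_i$ for $D_i\le t<D_{i+1}$. Inferring the target $Y_t$ from a sample of age $\delta$ incurs the expected error $h(\delta)$. The problem is

$$h_{opt}=\inf_\pi J(\pi),\qquad J(\pi)=\limsup_{N\to\infty}\frac1N\,\mathbb E_\pi\sum_{t=0}^{N-1}h(\Delta(t)).$$

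Either $h(\delta)=\delta$, or $h$ is a *table* of non-negative rationals $h(0),\dots,h(K)$, with $h(\delta)=h_\infty:=h(K)$ for $\delta\ge K$. For a table, the *gain* of $\pi$ is $h_\infty-J(\pi)$, its improvement over sending nothing.

Let $n$ be the length of the input, with rational probabilities in binary and delays in unary. Thus "polynomial" allows a polynomial dependence on the longest delay. The *delay spread* is

$$\kappa=\max\{T_{\max}/T_{\min},\ F_{\max}/F_{\min}\}.$$

It places no limit on the ratio of feedback delay to transmission time. The simulated channel in [6] has $\kappa=4$.

## III. Near-Optimal Scheduling Policy

In this section $h$ is non-decreasing. We first reduce the problem to a finite but exponentially large decision process, and then compress its state. Define

$$w=\min\{W,\lceil F_{\max}/T_{\min}\rceil+1\},\qquad H=wT_{\max}+F_{\max}.$$

A policy is *tame* if $b_i=0$, $G_i\ge T_{\min}$, and $S_i\ge A_{i-w}$ for all $i$. A tame policy has $A_i-S_i\le H$.

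**Lemma 1.** *Let $h$ be non-decreasing.*

1. *Some tame policy is optimal, and $h_{opt}$ can be computed in time $n^{O(w)}$.*
2. *If $h(\delta)=\delta$, this policy can be chosen with all $G_i\le2H$, and $h_{opt}$ is also the optimum for the table $\min\{\delta,5H\}$.*

*Proof.* See Appendix A. ∎

The main result removes $w$ from the exponent.

**Theorem 1.** *Let $h$ be non-decreasing, let $W\le\infty$, and let $0<\varepsilon<1$. In time*

$$(n/\varepsilon)^{O(\varepsilon^{-1}\log 2\kappa)}$$

*one can compute a deterministic policy $\pi_\varepsilon$ and a number $\hat h\ge J(\pi_\varepsilon)$ such that:*

1. *if $h$ is a table, then $h_\infty-\hat h\ge(1-\varepsilon)(h_\infty-h_{opt})$;*
2. *if $h$ is a concave table or $h(\delta)=\delta$, then $\hat h\le(1+\varepsilon)h_{opt}$.*

*Proof sketch.* The scheduler rounds past submission times upward, more coarsely as they age. It reads an ACK only when that ACK would have arrived under the rounded times. This deliberate delay makes the rounded record an exact Markov state. A pessimistic estimate of each delivery time then defines a small Markov decision process (MDP) whose value is achievable on the real link.

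To compare with the optimum, we run an optimal policy on a clock that pauses once every $O(1/\varepsilon)$ slots. The pauses accumulated since a submission cover its rounding error. Hence every ACK that the policy needs is available in time, and no estimated delay exceeds the original one. The details are in Appendix B. ∎

The decision of $\pi_\varepsilon$ in each slot is a table lookup on a summary of $O(\varepsilon^{-1}\log(2\kappa)\log(n/\varepsilon))$ bits. No mixing assumption is made on the channel. For fixed $\varepsilon$ and $\kappa$, the running time is polynomial in the feedback delay and in the number of channel states. Since $\kappa\le n$, it is always quasi-polynomial for fixed $\varepsilon$.

## IV. Limits of Efficient Scheduling

Under stop-and-wait, one policy structure handles monotonic and non-monotonic errors alike [6]. With many packets in flight, the two cases differ in computational difficulty. Let $X_t$ be IID standard Gaussian and let $Y_t=X_{t-L}$. The minimum mean-squared error is then

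$$h(\delta)=\mathbf 1\{\delta\ne L\}.\tag{2}$$

**Theorem 2.** *Fix a buffer size $B\ge1$ and a factor $\lambda>1$. There are constants $\kappa$ and $\gamma_1>\lambda\gamma_0>0$ for which the following problem is NP-hard. Given an instance with $W=\infty$, a constant feedback delay, transmission times in $\{1,\dots,\kappa\}$, and an error of the form (2), distinguish optimal gain at least $\gamma_1$ from optimal gain at most $\gamma_0$.*

*Proof sketch.* To collect gain, the scheduler must predict a delivery time exactly. By (1), this time is a maximum over earlier submissions. We design the delays so that the best probability of a correct prediction is essentially the independence ratio of a given graph. See Appendix C. ∎

Theorem 1 therefore cannot be extended to non-monotonic errors unless $\mathrm P=\mathrm{NP}$. The next result limits the accuracy that can be reached efficiently for monotonic errors.

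**Theorem 3.** *For $h(\delta)=\delta$, deciding whether $h_{opt}\le\beta$ for a given integer $\beta$ is EXP-complete. Hardness holds with $W=\infty$, a constant feedback delay, and $\kappa\le3$. On these instances, no algorithm approximates $h_{opt}$ within a factor $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, unless $\mathrm P=\mathrm{PSPACE}$.*

*Proof sketch.* We start from a delay pattern in which the scheduler is indifferent to idling one slot before every third packet. The packets in flight then store a string of bits. Rare perturbations of the delays, reported too late to be acted on, impose any desired quadratic penalty on these bits. We use the penalties to enforce the steps of an alternating computation. See Appendix D. ∎

Since $\mathrm P\ne\mathrm{EXP}$, the exact problem has no polynomial-time algorithm, unconditionally. The threshold of the policy in [6] is $h_{opt}$, which is found there by a low-complexity search. Without stop-and-wait, this number cannot be computed in polynomial time. For the average AoI and any fixed bound $\kappa\ge3$, Theorems 1 and 3 give a polynomial-time approximation scheme and exclude a fully polynomial one unless $\mathrm P=\mathrm{PSPACE}$.

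## V. Conclusion

We studied remote inference under Markovian two-way delay without the stop-and-wait restriction. For non-decreasing errors, a short summary of the packets in flight suffices for near-optimal scheduling, although exact optimization is intractable. For non-monotonic errors, even a constant-factor approximation of the gain is NP-hard.

The exponent in Theorem 1 is large, and we do not claim that the scheme is practical as it stands. The hard instances use periodic chains whose size grows with the input. The complexity for IID delays remains open, as does the existence of a polynomial-time scheme for unbounded $\kappa$.

## Appendix A: Proof of Lemma 1

We use the following fact [18, Ch. 9]. A finite average-reward MDP has a deterministic stationary policy that is optimal from every state among all randomized history-dependent policies. This policy and its value can be found by linear programming, in time polynomial in the size of the MDP.

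**Tame policies suffice.** Given any policy, set $b_i=0$ and submit at

$$S_i'=\max\{S_i,\ S'_{i-1}+T_{\min},\ A_{i-w}\}.$$

If $w=W$ or $i\le w$, then $A_{i-w}\le S_i$. Otherwise $A_{i-w}\le D_{i-w}+F_{\max}\le D_{i-1}$. Induction gives $S_i\le S_i'\le\max\{S_i,D_{i-1}\}$, so no delivery or ACK time changes. The new policy is thus causal and tame, and its AoI is never larger.

**Rewards.** Let $h$ be a table. Put $g=h_\infty-h$ and

$$R(Z,G)=\sum_{k=0}^{G-1}g(Z+k).$$

This is non-increasing in $Z$ and non-decreasing in $G$. Let $\Gamma(z)=\sum_{\delta\ge z}g(\delta)$. The gain collected on $[D_{i-1},D_i)$ is $\Gamma(Z_{i-1})-\Gamma(Z_i+G_i)$, whereas $R(Z_i,G_i)=\Gamma(Z_i)-\Gamma(Z_i+G_i)$. The differences telescope. Every tame policy therefore satisfies

$$\sum_{t<N}g(\Delta(t))=\sum_{i:\,S_i<N}R(Z_i,G_i)+O(1),\tag{3}$$

uniformly in $N$ and in the sample path.

**The exact MDP.** At slot $t$, let $a$ be the last acknowledged packet. The state consists of $c_a$, $\min\{t-D_a,H\}$, the elapsed times of the at most $w$ unacknowledged packets, and the time since the last submission, capped at $K+T_{\min}$.

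About later channel states, the history reveals only that $D_{a+1}+F_{a+1}>t$ if packet $a+1$ is in flight. So this is a Markov state. A submission earns the conditional expectation of $R(Z_i,G_i)$. Rewards and transitions are computed by a recursion on the pair $(c_j,D_j)$ over the unacknowledged packets. There are $n^{O(w)}$ states, which proves the lemma for tables.

**Linear age.** Take an optimal stationary policy for $\bar h(\delta)=\min\{\delta,5H\}$. Each reward is revealed within $H$ slots, so realized and expected rewards have the same long-run average. Hence the running average of $\bar h(\Delta(t))$ converges almost surely to the optimal cost $\zeta$ of the closed class that the chain enters. From any state, zero-wait stop-and-wait eventually keeps the AoI below $2H$. Thus $\zeta<2H$, and infinitely many packets are sent.

Shorten every gap longer than $2H$ to $2H$. This is causal, because all ACKs arrive within the first $H$ slots of a gap. It deletes only slots of cost at least $2H>\zeta$, so the long-run average does not increase. The AoI now stays below $3H$, where $h=\bar h$. Since $\bar h\le h$, the resulting policy is optimal for both functions. ∎

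## Appendix B: Proof of Theorem 1

Until the last paragraph, $h$ is a table.

**Step 1: Rounding the past.** Put $m=\lceil4/\varepsilon\rceil+1$ and $\tau=T_{\min}+F_{\min}$. Let $\ell$ be the largest power of two with $\ell-1\le\tau/m$. Let $P$ be the least power of two with $P\ge\max\{\ell,H/m\}$, and put $\Theta=4mP$. Since $\ell>\tau/(2m)$ and $\tau\le H\le2\kappa^2\tau$,

$$P/\ell\le8\kappa^2,\qquad P\le H\le mP.\tag{4}$$

The *level* of an integer $x$ is the largest power of two, at most $P$, that divides $x$. Call $x$ *alive* at time $t$ if its level is $P$, or if $t-x$ is at most $4m$ times its level. The alive set shrinks as $t$ grows.

Let $x^+$ be the next alive point after $x$. Let $r_t(x)$ be the first alive multiple of $\ell$ that is at least $x$. Then $r_{t'}(r_t(x))=r_{t'}(x)$ for $t'\ge t$.

For $x\le t$, let $q$ be the least power of two with $4mq\ge t-x$. All multiples of $\min\{q,P\}$ from $x$ onward are alive, and $q-1\le(t-x)/(2m)$. Hence

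$$x^+-1-x\le\frac{t-x}{2m},\qquad r_t(x)-x\le\max\Big\{\frac\tau m,\frac{t-x}{2m}\Big\},\qquad r_t(x)-x<P.\tag{5}$$

**Step 2: The compressed system.** Define

$$D_i(t)=\max_{1\le j\le i}\big(r_t(S_j)+T[j,i]\big),$$

$$\hat A_i=\min\big\{t\ge\max(\hat A_{i-1},S_i):\ D_i(t)+F_i\le t\big\},$$

with $\hat A_j=0$ for $j\le0$ and $D_0(t)=-\infty$. We say that ACK $i$ is *released* at $\hat A_i$. Since $D_i\le D_i(t)<D_i+P$, induction gives $A_i\le\hat A_i<A_i+P$.

A *compressed policy* sees each ACK only at its release, and obeys $b_i=0$, $G_i\ge T_{\min}$, and $S_i\ge\hat A_{i-w}$. A real transmitter can run such a policy by holding ACKs back, and the result is tame. A packet that is submitted but not released is *pending*. It was submitted fewer than $(m+1)P$ slots ago.

Let $M(x)$ be the number of packets $j\ge1$ submitted before slot $x$. For alive $x\in[t-\Theta,t]$, let $q_t(x)$ be the largest power of two with

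$$(q_t(x)-1)\,T_{\max}\le\frac{t-x}{2m}.\tag{6}$$

Let $M_t(x)$ be $M(x)$ rounded down to a multiple of $q_t(x)$. Note that $q_t(x)\le2P$ and that $q_t(x)$ is non-decreasing in $t$.

Suppose that packet $i$ is submitted at slot $t$ and that $a$ is the last released packet. Define

$$\hat Z_i=\max\Big\{D_a(t)+T[a+1,i],\ \max_x\Big(x^+-1+T\big[\max(a,M_t(x))+1,\ i\big]\Big)\Big\}-t,\tag{7}$$

where $x$ ranges over the alive points of $[t-\Theta,t]$. The submission earns $R(\hat Z_i,G_i)$.

We claim that $\hat Z_i\ge Z_i$. The first term of (7) covers the indices $j\le a$ in (1). For $j>a$, take the last alive $x\le S_j$. Then $x>t-(m+2)P\ge t-\Theta$. Moreover $S_j\le x^+-1$ and $M_t(x)\le j-1$, so the term of $x$ covers $j$. By (3), the real gain of a compressed policy is at least its average reward.

**Step 3: The compressed system is a small MDP.** The state at slot $t$, taken after the releases and before the decision, has four parts.

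1. The values $c_a$, $t\bmod P$, and $a\bmod2P$, the number of pending packets, and the time since the last submission, capped at $K+T_{\min}$.
2. For each alive multiple $x$ of $\ell$ in $[t-\Theta,t+\ell)$, the number of pending packets with $r_t(S_j)=x$ and the total transmission time of the released packets with $r_t(S_j)=x$. We also store the workload at time $t-\Theta$ of a queue fed by all older packets at their rounded times.
3. The largest value $\theta$ of $t'-\max\{r_{t'}(S_{a+1}),D_a(t')\}$ over the slots $t'\le t$ in which $a+1$ was the first pending packet. We take $\theta=0$ if there is no positive value.
4. The numbers $M_t(x)-a$ for the alive $x\in[t-\Theta,t]$.

Rounded times before $t-\Theta$ have level $P$ and never move again. When another point dies, its entries in part 2 are added to those of the next alive multiple of $\ell$. So part 2 determines the rounded queue seen by every pending or future packet. Part 4 is updated by rounding down further, which needs only $a\bmod2P$.

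The next state is therefore a function of the current state, the action, and $c_{a+1},c_{a+2},\dots$. The same holds for the reward, since $D_a(t)$ affects (7) only when it exceeds $t-\Theta$.

Beyond $c_0,\dots,c_a$, the observed history reveals only that $T_{a+1}+F_{a+1}>\theta$. Given this history, $c_{a+1}$ has the transition law from $c_a$ conditioned on that inequality, and later states follow the chain. Transitions and expected rewards thus depend on the history only through the state.

We now count the states. Each level has $O(m)$ alive points in the stored range. By (4), parts 1–3 consist of $O(m\log2\kappa)$ integers, each of magnitude polynomial in $mn$.

Part 4 has $O(m\log2P)$ entries, and its entry at $x=t$ is given by part 1. For alive $x<t$, the spacing $G_i\ge T_{\min}$, the bound (5), and the maximality in (6) give

$$M(x^+)-M(x)\le\frac{t-x}{2mT_{\min}}+1<2\kappa\,q_t(x)+1.$$

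Also $q_t(x^+)\le q_t(x)$. Given $M_t(x^+)$, the number $M_t(x)$ therefore has at most $2\kappa+4$ possible values. So part 4 takes at most $(2\kappa+4)^{O(m\log2P)}=n^{O(m\log2\kappa)}$ values.

In total there are $(mn)^{O(m\log2\kappa)}$ states. Transition probabilities are computed one release at a time. Expected rewards are computed by a recursion over the pending packets, on the channel state and the running maximum in (7). The MDP can thus be built and solved in the stated time.

Let $\pi_\varepsilon$ be its optimal policy, let $\hat g$ be its value, and set $\hat h=h_\infty-\hat g$. By Step 2, $J(\pi_\varepsilon)\le\hat h$.

**Step 4: Stretching an optimal policy.** Let $\pi$ be an optimal tame policy. From now on $S_i,D_i,A_i,Z_i,G_i$ refer to $\pi$. Draw $u$ uniformly from $\{0,\dots,m-2\}$ and set

$$\varphi(s)=s+\Big\lfloor\frac{s+u}{m-1}\Big\rfloor.$$

This increasing map omits every $m$-th slot. Let $s\le s'$, $t=\varphi(s')$, and $x\le\varphi(s)$. The interval $(x,t]$ contains at least $s'-s$ values of $\varphi$ and at least $\lfloor(t-x)/m\rfloor$ omitted slots. Hence

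$$x+e-t\le s-s'\qquad\text{for every integer }e\le(t-x)/m.\tag{8}$$

In the compressed system, with the same channel sequence, submit packet $i$ at $S_i'=\varphi(S_i)$. The quantities $D_i(t)$, $\hat A_i$, $\hat Z_i$, and $M(x)$ refer to this schedule.

*The schedule is a compressed policy.* Put $t=\varphi(A_i)$. For $j\le i$ we have $t-S_j'\ge A_i-S_j\ge\tau$. So (5) and (8) give $r_t(S_j')-t\le S_j-A_i$, and therefore

$$D_i(t)+F_i-t\le D_i+F_i-A_i\le0.$$

By induction, $\hat A_i\le\varphi(A_i)$.

By slot $\varphi(s)$, the transmitter has thus seen every ACK that $\pi$ has seen by slot $s$. It can compute $A_j$ for each released packet, so it can reconstruct the history of $\pi$ and take the same decision. Finally, $S_i'\ge\varphi(A_{i-w})\ge\hat A_{i-w}$, and the new gaps satisfy $G_i\le G_i'\le2G_i$.

*The schedule satisfies $\hat Z_i\le Z_i$.* Put $t=\varphi(S_i)$. A released packet $j$ has $t-S_j'\ge\tau$. So (5), (8), and (1) give

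$$r_t(S_j')+T[j,i]-t\le S_j+T[j,i]-S_i\le Z_i.$$

This bounds the first term of (7).

For the term of $x$, let $j=M(x)+1$. Then $j\le i$ and $x\le\varphi(S_j)$. The term is at most $x+e+T[j,i]$, where by (5) and (6)

$$e=(x^+-1-x)+(q_t(x)-1)T_{\max}\le(t-x)/m.$$

By (8), the term minus $t$ is again at most $S_j+T[j,i]-S_i\le Z_i$.

**Step 5: The guarantees.** Step 4 gives $R(\hat Z_i,G_i')\ge R(Z_i,G_i)$. Since $N/\varphi(N)\to1-1/m$, equation (3) yields $\hat g\ge(1-1/m)(h_\infty-h_{opt})$. This proves the first claim.

For the second, put $C(Z,G)=Gh_\infty-R(Z,G)=\sum_{k<G}h(Z+k)$. Then

$$C(\hat Z_i,G_i')\le C(Z_i,G_i)+(G_i'-G_i)\,h(Z_i+2G_i-1).$$

If $h$ is concave and non-negative, then $h(y)/y$ is non-increasing. For $Z\ge1$ this gives

$$C(Z,G)\ge G\,\frac{Z+(G-1)/2}{Z+2G-1}\,h(Z+2G-1)\ge\frac G4\,h(Z+2G-1).$$

For $i\ge2$, the mean of $G_i'-G_i$ over $u$ is $G_i/(m-1)$. So the expected cost of each such packet grows by a factor of at most $1+4/(m-1)\le1+\varepsilon$. The slots after the last submission cost $h_\infty$ each in both systems, and their expected number grows by the factor $m/(m-1)$, up to a bounded term. Since $\varphi(N)\ge N$, we obtain $\hat h\le(1+\varepsilon)h_{opt}$.

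For $h(\delta)=\delta$, use the concave table $\min\{\delta,5H\}$ and add the rule $G_i\le4H$ to the MDP. The rule is feasible because every packet is released within $H+P\le2H$ slots. The stretched policy obeys it, by part 2 of Lemma 1. Under this rule the real AoI stays below $5H$, where the table equals $h$. ∎

## Appendix C: Proof of Theorem 2

By the PCP theorem [19], there is $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $1-\varepsilon_0$ fraction of the clauses can be satisfied. Form the usual conflict graph, with three vertices per clause, and take its $k$-th lexicographic power. Independence numbers multiply under this product. So, for a graph with $\nu$ vertices and independence number $\alpha$, it is NP-hard to distinguish

$$\alpha/\nu=3^{-k}\qquad\text{from}\qquad\alpha/\nu\le\gamma_0:=3^{-k}(1-\varepsilon_0)^k.$$

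For each fixed integer $r$, we build an instance with transmission times at most $4r+B$ such that, as $\nu\to\infty$,

$$\frac\alpha{2\nu}-o(1)\le1-h_{opt}\le\frac\alpha{2\nu}+\frac2r+o(1).\tag{9}$$

The theorem follows with $\gamma_1=3^{-k-1}$, by choosing $k$ large and then $r$ large.

**The channel.** Let $Q=\nu^2$, $L=Q+B$, and $F_i\equiv Q^2$. Packets come in independent rounds. A round has $\nu$ *vertex packets*, then $Q$ *fillers*, then $Q$ *probes*. Number them from $1$ within the round, and let $M=\nu+Q$ be the last filler.

Each round draws a vertex $v$ and numbers $\rho,\rho'\in\{1,\dots,r\}$, uniformly and independently. Define offsets

$$o_j=\begin{cases}0,&j=v\text{ or }j=M+1,\\ \rho,&j\le\nu\text{ and }j\text{ is adjacent to }v,\\ -\rho,&\text{all other }j\le\nu,\\ -\rho',&\nu<j\le M.\end{cases}$$

Let $y_j=2r+B$ for $j\le\nu$ and for $j=M$, and let $y_j=1$ for the other fillers. Set $T_j=y_j+o_j-o_{j+1}$ for $j\le M$, and $T_j=1$ for probes. All fillers but the last have $T_j=1$. The channel state is the position in the round together with $(v,\rho,\rho')$.

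Let $\sigma_j=y_j+\dots+y_M$ and $u_j=S_j+\sigma_j$. In $u_1$, replace $S_1$ by the last delivery time of the previous round if that is later. Then (1) gives

$$D_M=\max_{j\le M}(u_j+o_j).\tag{10}$$

**Lower bound in (9).** Let $I$ be a maximum independent set and $t^*$ a target slot. Use the following submission times, which are non-decreasing.

- Choose $u_j=t^*$ for $j\in I$, and $u_j=t^*-r$ for the other vertices.
- Submit all fillers at $t^*-\sigma_{\nu+1}$.
- Submit the $l$-th probe at $t^*-Q-1+l$, with buffer position $B-1$.

If $v\in I$, then $D_M=t^*$ by (10), and every probe is delivered with age exactly $L$. In all cases the round fits in $[t^*-r-\sigma_1,\ t^*+r+Q]$, an interval of length $2Q+O(\nu)$. Repeating this schedule periodically proves the lower bound.

**Upper bound in (9).** Fix a policy and a horizon $N$. A packet *hits* if it gives the AoI the value $L$ in some slot before $N$. Each packet hits at most once.

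A round *starts* when the previous round is fully delivered. This time is determined by the earlier rounds and the policy's randomization. At most $N/(2Q)+1$ rounds start before $N$. We discard three kinds of hits.

- Hits by vertex packets, the last two fillers, and the last probe. There are at most $\nu+3$ per round.
- Hits by packets submitted more than $Q^2$ slots after the first packet of their round. They occur in at most $N/Q^2$ rounds.
- Other hits that occur after the slot of delivery. The next packet has unit transmission time, so it cannot have been submitted before the hit. The following gap is then at least $L-b_i>Q$, which happens at most $N/Q+1$ times.

Together these contribute $O(1/\nu)$ to the gain.

Condition on the earlier rounds and on the randomization. No ACK of the current round arrives within $Q^2$ slots of its first submission. So for each remaining packet $i$, the values $S_1,\dots,S_i$ and $b_i$ are fixed.

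A hit requires $D_i-S_i=L-b_i>Q$. A run of at most $Q$ unit packets cannot produce such a delay. The maximum in (1) must therefore be attained at an index $j\le\nu$ if $i$ is a filler, and at an index $j\le M$ if $i$ is a probe.

For a filler, this forces $\max_{j\le\nu}(u_j+o_j)+\rho'$ to equal a fixed number. That has probability at most $1/r$.

For a probe, it forces $D_M$ to equal a fixed number $t^*$. Given $v$, consider the maxima in (10) over the neighbors of $v$, over the other vertices different from $v$, and over the fillers. Each is a constant plus $\rho$, $-\rho$, or $-\rho'$, and so equals $t^*$ with probability at most $1/r$. If none of them equals $t^*$, we need $u_v=t^*$ and $u_j<t^*$ for all neighbors $j$ of $v$. The vertices $v$ with this property form an independent set. A probe thus hits with probability at most $\alpha/\nu+3/r$.

Each started round contributes at most $Q(\alpha/\nu+4/r)$ remaining hits in expectation. This proves (9). ∎

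## Appendix D: Proof of Theorem 3

Membership in EXP follows from Lemma 1, because $w\le n+1$. For hardness we may take $b_i=0$.

**Step 1: A game.** The game has a bit-string state, an initial state $s_0$, and circuits for a transition map $f$ and for a set of *bad* states. In each round, nature draws a fair bit $\xi$. The player sees it and chooses a bit $a$, and the state moves from $s$ to $f(s,\xi,a)$. The state contains a counter modulo a power of two $M$, and is reset to $s_0$ whenever the counter wraps around. Consider two cases.

- **Yes:** from $s_0$, some strategy never visits a bad state.
- **No:** from $s_0$, every strategy visits a bad state within $M$ rounds with probability at least $\gamma$.

Distinguishing these cases is EXP-hard with $\gamma=2^{-M}$, since EXP equals alternating polynomial space [20]. Here nature makes the universal choices, and rejecting configurations are bad. It is PSPACE-hard with polynomial $M$ and $\gamma=1/2$, since PSPACE has public-coin interactive proofs with perfect completeness [21].

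We construct an instance with $h_{opt}\le\beta$ in the Yes case and $h_{opt}\ge\beta+\gamma/(M\cdot\mathrm{poly})$ in the No case. Both $\beta$ and poly are polynomial in the size of the game. Both hardness claims then follow.

**Step 2: The base pattern.** A *group* consists of three packets with base transmission times $(x,\,2x+1,\,x)$. A *block* consists of $p$ groups, where $p$ is a polynomial large enough for the encoding in Step 4. Set $x=8p$ and $\beta=2x$.

The gaps of a group are *nominal* if they equal $(x+z,\ x,\ 2x+1)$ for a bit $z$. The link then idles $z$ slots before the group and is otherwise busy.

With $V=D_i-D_{i-1}$, the *excess* of packet $i$ is

$$\sum_{t=D_{i-1}}^{D_i-1}(\Delta(t)-\beta)=\sum_{l=0}^{V-1}(Z_{i-1}+l-2x).$$

We have $Z_{i-1}\ge T_{i-1}$ and $V\ge T_i$. Under the base times, the three excesses of a group are therefore at least

$$-x(x+1)/2,\qquad0,\qquad x(x+1)/2.$$

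Equality holds exactly when packet $i-1$ does not wait in the queue and, respectively, $V\in\{x,x+1\}$, $V=2x+1$, and $V=x$.

Let $\mathcal E_k$ be the total excess of block $k$. We always have $\mathcal E_k\ge-\Gamma$, where $\Gamma=3p\beta^2$. The equality conditions give the following.

> **(B)** Suppose that block $k$ and the packet before it have base times. Then $\mathcal E_k$ is a non-negative integer. If $\mathcal E_k=0$, the packet before the block does not wait. If, in addition, the last packet of the block does not wait, then all gaps of the block are nominal.

**Step 3: Tests.** Number the groups of two consecutive blocks $1,\dots,2p$. A *test* adds integers $e_i$ to the transmission times in groups $1,\dots,2p-1$.

Suppose that the gaps are nominal, with bits $z_g$, and that the packet before the two blocks has its base time and does not wait. The test shifts the delivery times by

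$$\sigma_i=(\sigma_{i-1}-\iota_i)^++e_i,$$

where $\iota_i=z_g$ for the first packet of group $g$, and $\iota_i=0$ otherwise. In all our tests the shift vanishes on group $2p$. The AoI drops by $G_i$ at $D_i$, so the total excess of the two blocks is

$$\phi_e(z)=\sum_iG_i\sigma_i.$$

For $2\le g\le2p-1$ we use three kinds of tests.

1. Subtract $1$ from the first or second packet of group $g$. Then $\phi_e=-(x+z_g)$ or $\phi_e=-x$.
2. Add $1$ to the first or second packet of group $g$, and subtract $1$ from the next packet. Then $\phi_e=x+z_g$ or $\phi_e=x$.
3. For $1\le g'<g$ and $0\le r\le2p$, add $2p$ to the third packet of group $g'$. Add $r-2p$ to the second packet of group $g$, and $-2p$ to its third packet.

For the third kind, let $U_j=z_{g'+1}+\dots+z_j\le2p$. The shift is $2p-U_j$ on each group $j$ with $g'<j<g$. On group $g$ the three shifts are $2p-U_g$, $r-U_g$, and $(r-U_g)^+-2p\le0$. Since $\sum_jz_jU_j=(U_g^2+U_g)/2$,

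$$\phi_e=(\text{affine in }z)-\tfrac12U_g^2+(2x+1)(r-U_g)^+.$$

Non-negative combinations of the first two kinds give every affine function of $z_2,\dots,z_{2p-1}$. Up to affine terms, the third kind gives $-U_g^2/2$ when $r=0$. Summed over $r=1,\dots,2p$, it gives $(2x+1-2p)U_g^2/2$. So the square of every interval sum is available with both signs. Every product $z_jz_{j'}$ is a linear combination of at most four such squares.

Hence every quadratic polynomial $\Phi(z_2,\dots,z_{2p-1})$ with polynomially bounded integer coefficients can be written, on bit vectors, as

$$\Phi=\sum_e\lambda_e\phi_e,\qquad\lambda_e\ge0,\qquad\sum_e\lambda_e\le\Lambda.\tag{11}$$

Here $\Lambda\ge1$ is polynomially bounded, and the rational weights are computable in polynomial time. All transmission times lie in $[6p,16p+2]$, so their ratio is at most $3$.

**Step 4: The channel.** A *frame* consists of eight blocks, and a fresh fair bit $\xi$ is drawn at its first packet. The bits of groups $2,\dots,p-1$ of block $k$ form a vector $z^k$. It encodes a game state and some auxiliary bits. We define a non-negative integer quadratic $\Phi_k(z^k,z^{k+1})$ as follows.

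- If $8\nmid k$, then $\Phi_k=\|z^k-z^{k+1}\|^2$.
- If $8\mid k$, the auxiliary bits of $z^{k+1}$ hold a move $a$, gate values, and slack bits. Then $\Phi_k$ is a sum of squares that checks that the state in $z^{k+1}$ equals $f(s,\xi,a)$ and is not bad. Here $s$ is the state in $z^k$, and $\xi$ is the bit of the frame containing block $k$. A NAND gate with inputs $v,v'$ and output $v''$ contributes $(v+v'+2v''-2-y)^2$, where $y$ is its slack bit.

Let $\eta=1/(64\Gamma)$. At the start of block $k$, the channel draws a *proposal*, which is empty with probability $1-\eta$. It equals the test $e$ with probability $\eta\lambda_e/\Lambda$, using (11) for $\Phi_k$. The remaining probability goes to the test $e=0$.

A non-empty proposal is *executed* on blocks $k$ and $k+1$ if and only if proposal $k-1$ is empty. Executed tests thus never overlap. A block covered by no executed test is *untested*, and (B) applies to it.

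The channel state records the position in the frame, $\xi$, and the last three proposals. We start at the end of a frame with $\xi=0$ and three empty proposals. This state can be reached from every state, so the reachable states form an irreducible chain of polynomial size. The feedback delay is the constant $d=3p(4x+2)$, the longest nominal duration of three blocks.

Let $\mathcal F_k$ be generated by the policy's randomization and the channel states of blocks up to $k$. Let $\mathcal N_k$ be the event that both of the following hold:

- all gaps in blocks $k-1,k,k+1$ are nominal;
- with these submission times, the last packet of block $k-1$ would not wait if proposal $k-1$ were empty.

No ACK from block $k-1$ or later arrives within $d$ slots of the first submission of block $k-1$. Hence $\mathcal N_k\in\mathcal F_{k-2}$, and on $\mathcal N_k$ the vectors $z^k,z^{k+1}$ are determined by $\mathcal F_{k-2}$.

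Let $I_k$ indicate that proposal $k$ is executed, and put $\mu=\eta(1-\eta)/\Lambda$. By (11),

$$\mathbb E[I_k\mid\mathcal F_{k-2}]\le\eta,\qquad\mathbb E\big[I_k(\mathcal E_k+\mathcal E_{k+1})\mid\mathcal F_{k-2}\big]=\mu\,\Phi_k\ \text{ on }\mathcal N_k.\tag{12}$$

We use the martingale strong law in the following form. If the variables $V_k$ are uniformly bounded and $V_k$ is $\mathcal F_{k+c}$-measurable for a fixed $c$, then almost surely $\sum_{k\le K}(V_k-\mathbb E[V_k\mid\mathcal F_{k-2}])=o(K)$. This follows by splitting $k$ into residue classes.

**Step 5: The Yes case.** After the first packet, use nominal gaps and encode a winning play. The bit $\xi$ of a frame is known within $d+2x$ slots of the frame's first submission. It is first needed eight blocks later, so the policy is causal.

For all $k\ge3$, the event $\mathcal N_k$ holds and $\Phi_k=0$. Untested blocks after the first have zero excess. By (12) and the strong law, $\sum_{k\le K}\mathcal E_k=o(K)$ almost surely. The AoI is bounded, so $J=\beta$.

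**Step 6: The No case.** Fix a policy. We may assume that it almost surely sends infinitely many packets, since otherwise $J=\infty$. Among the indices $k\le K$, define:

- $Q$, the number for which $\mathcal N_k$ fails;
- $Q'$, the number for which $\mathcal N_k$ fails and $I_k=1$;
- $U$, the number of untested blocks with $\mathcal E_k\ge1$;
- $\Sigma$, the sum of $\Phi_k$ over those for which $\mathcal N_k$ holds.

By (B), (12), and the strong law, almost surely

$$Q'\le\eta Q+o(K),\qquad\sum_{k\le K}\mathcal E_k\ge U-2\Gamma Q'+\mu\Sigma-o(K).\tag{13}$$

*Leaving the nominal gaps is costly.* Consider the event that $\mathcal N_k$ fails while $k-2$ is not counted in $Q'$. It belongs to $\mathcal F_{k-2}$. With conditional probability $(1-\eta)^4\ge1/2$, the proposals $k-1,\dots,k+2$ are all empty. We claim that one of the blocks $k-1,\dots,k+2$ is then untested and has positive excess.

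Suppose not. Blocks $k,k+1,k+2$ are untested, so they have zero excess. By (B), blocks $k$ and $k+1$ are nominal, and the last packet of block $k-1$ does not wait. If block $k-1$ is untested, (B) shows that it is nominal too. If it is tested, then $I_{k-2}=1$, so $\mathcal N_{k-2}$ holds and the block is again nominal. Thus $\mathcal N_k$ holds, a contradiction.

Each block is charged by at most four indices. The strong law gives $4U\ge(Q-Q')/2-o(K)$, and so $U\ge Q/16-o(K)$. Since $2\Gamma\eta=1/32\ge\mu$, (13) yields

$$\sum_{k\le K}\mathcal E_k\ge\mu\,(Q+\Sigma)-o(K).\tag{14}$$

*Violations are frequent.* Call $k$ a *violation* if $\mathcal N_k$ fails or $\Phi_k\ge1$. Split the frames into stretches of $2M$ frames. Until a violation occurs, the blocks of a stretch encode a legal play that moves to no bad state.

The move following the frame that ends at block $k$ is determined by $\mathcal F_{k-2}$. It is therefore independent of all later bits $\xi$. Likewise, the state at the start of the stretch is fixed before its first bit is drawn. The play reaches $s_0$ within $M$ rounds. So, conditionally on the past, each stretch contains a violation with probability at least $\gamma$. Hence $Q+\Sigma\ge\gamma K/(16M)-o(K)$, and (14) gives

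$$\liminf_{K\to\infty}\frac1K\sum_{k\le K}\mathcal E_k\ge\gamma':=\frac{\mu\gamma}{16M}\qquad\text{almost surely.}$$

*From blocks to slots.* Let $K$ be the number of blocks fully delivered by slot $N$. Then $\sum_{t<N}(\Delta(t)-\beta)\ge\gamma'K-o(N)$. The deliveries cut $[0,N)$ into at most $3p(K+1)$ intervals, so the Cauchy–Schwarz inequality gives

$$\sum_{t<N}\Delta(t)\ge\frac{N^2}{6p(K+1)}.$$

Thus either the average AoI up to $N$ is at least $\beta+1$, or $K+1\ge N/(6p(\beta+1))$. In both cases the average is at least $\beta+\gamma'/(6p(\beta+1))-o(1)$. By Fatou's lemma, every policy satisfies

$$J(\pi)\ge\beta+\frac{\mu\gamma}{96\,Mp(\beta+1)}.$$

Since $1/\mu$, $p$, and $\beta$ are polynomially bounded, this is the gap required in Step 1. ∎
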